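\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assump}{Assumption}
\newtheorem{alg}{Algorithm}
\def\T{\mathrm{T}}

\begin{document}

\title{Minimax Dose Finding via Dimension Reduction\\ without a Propensity Score Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal dose rule may depend on only $d$ linear combinations of $p$ covariates while confounding acts through many other directions. Zhou, Zhu and Zeng obtained the rate $(\log n/n)^{\alpha/(2\alpha+d+1)}$ for a reduced value criterion, which equals the causal value when the same $d$ combinations also remove the confounding. We lift this restriction. Let the mean outcome be a sum of finitely many $\alpha$-smooth terms, each depending on the dose and on $D\ge d$ unknown linear combinations. Together, the terms may involve all $p$ directions. Let the joint density of the covariates and the dose be bounded above and below, and otherwise arbitrary. We construct a rule whose regret is at most of order
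$(\log n/n)^{\alpha/(2\alpha+d+1)}+n^{-\alpha/(D+1)+\varepsilon}$
for every $\varepsilon>0$. It needs no propensity score, no identifiability of any direction, no smoothness of the optimal rule and no knowledge of $d$. If $D<d+2\alpha$, the first term is the exact minimax rate, including the logarithm. If $D>d+2\alpha$, no method attains it. When the $d$-dimensional rule is only a working model, the minimax exponent is $\min\{\alpha/(2\alpha+d+1),\alpha/(D+1)\}$ in all cases.
\end{abstract}

\noindent{\bf keywords} Individualized Dose Rule; Dimension Reduction; Minimax Regret; Balancing Weights; Projection Pursuit; Propensity Score.

\section{Introduction}\label{sec:intro}

Patients respond differently to the same amount of a drug, and an individualized dose rule uses their characteristics to choose that amount. A rule is judged by its value, the mean outcome that would result if everyone followed it \citep{qian}. For binary treatments, outcome weighted learning maximizes an estimate of the value directly \citep{zhao}. \citet{chen} and \citet{kalluszhou} developed related methods for continuous doses, and \citet{ai} proved oracle inequalities with data-driven tuning. In an observational study, these methods require the conditional density of the dose, or propensity score, to be known or estimated.

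Dimension reduction can make flexible dose rules both interpretable and learnable. \citet{park} model the interaction of dose and covariates through a single index. \citet{zzz} assume that the optimal rule depends on $d$ linear combinations of the covariates, and maximize a criterion that involves no propensity score. Their Theorem 4.4 gives the rate $(\log n/n)^{\alpha/(2\alpha+d+1)}$ for this criterion, where $\alpha$ is a smoothness index. However, a subspace that determines the best treatment need not suffice to adjust for confounding. \citet{son} make this distinction for binary treatments and prove consistency of a method that balances all the covariates. For doses, it raises the question of whether the $d$-dimensional rate survives confounding in other directions.

One way to adjust without a propensity score is to choose weights that minimize a worst-case error over a convex class of outcome regressions \citep{donoho,kallus,armstrong}. In a related line of work, \citet{kim} and \citet{kimwang} obtain rates governed by the complexity of the causal target when the outcome regression lies in a given reproducing kernel Hilbert space. The latter paper includes a regret bound for choosing one dose for the whole population. With an isotropic Sobolev space, it needs more than $(p+1)/2$ derivatives. Minimax rates for conditional effects under H\"older conditions also involve the full covariate dimension \citep{gaohan,kennedy,houli}. Index models avoid that dimension, but they are not convex when their directions are unknown.

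In this paper, we determine when the $d$-dimensional rate is attainable in a model with unknown directions and an unmodelled propensity score. The mean outcome is a sum of terms of dimension $D$, and the threshold is $D=d+2\alpha$, whatever the number of terms or covariates. Our method, balanced direct learning, computes weights that are valid for two candidate sets of directions at once. Combining pairwise linear estimators over a union of convex sets is due to \citet{cailow} and \citet{jn}. Our main technical result is that such weights exist at essentially the sample size needed for a single $D$-dimensional term, uniformly over the angles between the directions. We also prove lower bounds showing that the rate and the threshold cannot be improved.

\section{Proposed Method}\label{sec:method}

\subsection{Personalized Dose-finding}

We observe $n$ independent copies of $(X,A,R)$, with covariates $X\in\mathcal X=[0,1]^p$, dose $A\in[0,1]$ and outcome $R$. Larger outcomes are better. Write $U=(X,A)$ and $m(x,a)=E(R\mid X=x,A=a)$. Under consistency, positivity and ignorability given $X$, the value of a rule $f:\mathcal X\to[0,1]$ is $V(f)=E[m\{X,f(X)\}]$. In a target population with covariate density $\omega$, it is
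\[
V_\omega(f)=\int_{\mathcal X}m\{x,f(x)\}\,\omega(x)\,dx .
\]
We write $V_1$ when $\omega\equiv1$.

\subsection{Dimension Reduction for the Rule and for the Outcome}

Let $\mathcal F_d$ consist of the rules $g(B^\T x)$, where $B$ is a $p\times d$ matrix with orthonormal columns and $g:\mathbb R^d\to[0,1]$ is any Borel function. The model of \citet{zzz} states that
\begin{equation}\label{eq:rule}
\text{some } f_{\rm opt}\in\mathcal F_d \text{ satisfies } m\{x,f_{\rm opt}(x)\}=\max_a m(x,a)\text{ for all }x\in\mathcal X .
\end{equation}
Their criterion is $E[E\{R\mid B^\T X,A=g(B^\T X)\}]$. It equals the value if $A$ is independent of $X$ given $B^\T X$, or if $m$ depends on $x$ only through $B^\T x$. It does not do so under \eqref{eq:rule} alone.

For example, let $p=2$, let $U$ have density $1+(2x_2-1)(2a-1)/2$, and let $m(x,a)=x_2-(a-x_1/2)^2$. The optimal dose is $x_1/2$, but
\[
E(R\mid X_1=z,A=a)=\tfrac12+\tfrac1{12}(2a-1)-(a-z/2)^2
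\]
is maximized at $a=z/2+1/12$. With the correct direction and unlimited data, the resulting rule still loses $1/144$ in value.

We therefore give the outcome its own directions:
\begin{equation}\label{eq:outcome}
m(x,a)=\sum_{k=1}^J M_k(\Gamma_k^\T x,a).
\end{equation}
The functions $M_k$ are unknown, and so are the $p\times D$ matrices $\Gamma_k$, each of which has orthonormal columns. This is a multivariate projection pursuit model \citep{friedman}. The case $J=1$ is the model of the pseudo-direct approach in \citet{zzz}, and $D=p$ imposes no structure. For $J>1$ the directions may span $\mathbb R^p$ even when $D$ is small, as with additive main effects of all the covariates.

Let $\underline\alpha=\lceil\alpha\rceil-1$. Let $\mathcal H^\alpha_L$ be the class of functions on $\mathbb R^{D+1}$ whose derivatives of orders $0,\ldots,\underline\alpha$ are bounded by $L$, and whose derivatives of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-H\"older with constant $L$. For $\Gamma=(\Gamma_1,\ldots,\Gamma_J)$, let $\mathcal M(\Gamma)$ be the set of functions \eqref{eq:outcome} with every $M_k\in\mathcal H^\alpha_L$.

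\subsection{The Balanced Direct Learning Approach}

Fix a target density $\omega$. Giving dose $a$ to all patients with $B^\T x\in Q$ contributes $\mu_{B,Q,a}(m)$ to the value, where
\[
\mu_{B,Q,a}(\phi)=\int_{\mathcal X}1(B^\T x\in Q)\,\phi(x,a)\,\omega(x)\,dx .
\]
For such a functional $\mu$, two candidates $\Gamma,\Gamma'$ and a penalty $\lambda_n>0$, define
\begin{equation}\label{eq:weights}
\rho(\mu;\Gamma,\Gamma')=\min_{w\in\mathbb R^n}\bigg\{\sup_{\phi\in\mathcal M(\Gamma)\cup\mathcal M(\Gamma')}\Big|\sum_{i=1}^n w_i\phi(U_i)-\mu(\phi)\Big|+\lambda_n\|w\|_2\bigg\}.
\end{equation}
The objective is convex, continuous and coercive. Let $w(\mu;\Gamma,\Gamma')$ be its minimizer of least norm. These weights do not use the outcomes, and they control the bias if either candidate is correct. For a finite set $\mathcal G$ of candidates, put
\begin{equation}\label{eq:lcb}
\widehat\mu=\max_{\Gamma\in\mathcal G}\ \min_{\Gamma'\in\mathcal G}\bigg\{\sum_{i=1}^n w_i(\mu;\Gamma,\Gamma')R_i-\rho(\mu;\Gamma,\Gamma')\bigg\}.
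\end{equation}
This is a one-sided version of the construction of \citet{jn}. Because the inner minimum can select the correct directions, $\widehat\mu$ is a lower confidence bound for $\mu(m)$. Because the outer maximum can also select them, the bound is not far below $\mu(m)$. We choose the rule with the largest total lower bound, following the familiar principle of pessimism \citep{swaminathan}.

\section{Implementation and Algorithm}\label{sec:alg}

Let $\alpha_1=\min(\alpha,1)$ and $\delta_n=1/\lceil n^{2/\alpha_1}\rceil$. Take a $\delta_n$-net of the $p\times p$ orthogonal matrices in operator norm, with at most $(3/\delta_n)^{p^2}$ members. Let $\mathcal B_d$ collect the matrices formed by the first $d$ columns of its members, and set $\mathcal G=(\mathcal B_D)^J$. Let $\mathcal Q_d$ consist of the cubes $\delta_n\{j+[0,1)^d\}$, $j\in\mathbb Z^d$, that meet the ball of radius $\sqrt p$ about the origin. The dose grid is $\mathcal A_n=\{0,\delta_n,\ldots,1\}$.

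The number $H_n$ of tuples $(d,B,Q,a,\Gamma,\Gamma')$ with $1\le d\le p$ is bounded by a fixed power of $n$. With $\sigma$ as in Assumption~\ref{a:noise} below, we take
\[
\lambda_n=1+\sigma\{2\log(2nH_n)\}^{1/2}=O\{(\log n)^{1/2}\}.
\]

\begin{alg}\label{alg}
Balanced direct learning, for candidate dimensions $\mathcal D\subset\{1,\ldots,p\}$.
\begin{enumerate}
\item Compute $\widehat\mu_{B,Q,a}$ by \eqref{eq:lcb} for all $d\in\mathcal D$, $B\in\mathcal B_d$, $Q\in\mathcal Q_d$ and $a\in\mathcal A_n$.
\item Choose $(\widehat d,\widehat B)$ to maximize $\widehat V(d,B)=\sum_{Q\in\mathcal Q_d}\max_{a\in\mathcal A_n}\widehat\mu_{B,Q,a}$.
\item Return the rule $\widehat f$ that assigns a maximizer of $a\mapsto\widehat\mu_{\widehat B,Q,a}$ when $\widehat B^\T x\in Q$.
\end{enumerate}
\end{alg}

\begin{rmk}
If $\mathcal D=\{d\}$, then $\widehat f\in\mathcal F_d$. If $d$ is unknown, one can take $\mathcal D=\{1,\ldots,p\}$. The quantities $\alpha,L,\sigma,J$ and $D$ are inputs.
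\end{rmk}

\section{Theoretical Properties}\label{sec:theory}

Theorem~\ref{t:upper} bounds the regret of Algorithm~\ref{alg}. Theorem~\ref{t:threshold} gives the minimax rate and the threshold under \eqref{eq:rule}, and Theorem~\ref{t:working} gives the minimax exponent without \eqref{eq:rule}. Theorem~\ref{t:matching} shows that the two problems can differ above the threshold. The proofs are in Section~\ref{sec:supp}. All model parameters are fixed as $n$ grows.

\begin{assump}\label{a:design}
The pair $U=(X,A)$ has a density $q$ with $c_0\le q\le C_0$ on $[0,1]^{p+1}$, where $0<c_0<1<C_0$.
\end{assump}

\begin{assump}\label{a:noise}
For some $\sigma>0$, the error $e=R-m(U)$ satisfies $E\{\exp(te)\mid U\}\le\exp(\sigma^2t^2/2)$ for all real $t$.
\end{assump}

\begin{assump}\label{a:outcome}
For some $\Gamma$, we have $m\in\mathcal M(\Gamma)$, where $\alpha>0$, $L>0$, $J\ge1$ and $1\le D\le p$.
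\end{assump}

The density $q$ is unknown and need not be continuous. The representation \eqref{eq:outcome} need not be unique. Write
\[
r_n(d)=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+d+1)} .
\]

\begin{thm}\label{t:upper}
Suppose Assumptions~\ref{a:design}--\ref{a:outcome} hold, $\omega$ is a Lipschitz probability density on $\mathcal X$, and $\varepsilon>0$. There is a constant $C$, depending only on $p,J,D,\alpha,L,\sigma,c_0,C_0,\omega$ and $\varepsilon$, such that with probability at least $1-C/n$,
\begin{equation}\label{eq:main}
\sup_{f\in\mathcal F_d}V_\omega(f)-V_\omega(\widehat f)\le C\big\{r_n(d)+n^{-\alpha/(D+1)+\varepsilon}\big\}\qquad\text{for all }d\in\mathcal D .
\end{equation}
If \eqref{eq:rule} holds for some $d\in\mathcal D$ and the algorithm uses $\omega\equiv1$, the same bound holds for the regret $V(f_{\rm opt})-V(\widehat f)$ in the sampled population. Both bounds also hold for the expected positive part of the regret.
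\end{thm}

\begin{rmk}
When $J=1$ and $D=d$, we recover the rate in Theorem 4.4 of \citet{zzz} for every $\alpha>0$. Their result requires $\alpha\ge\lfloor(d+1)/2\rfloor+1$, a unique optimal subspace and differentiability of the criterion in $B$. On the other hand, Assumption~\ref{a:design} asks for positivity given all of $X$, while they ask for it given the reduced covariates.
\end{rmk}

\begin{rmk}
Let $J=1$ and $D>d$. With an unrestricted propensity score, the criterion of \citet{zzz} can be made causal by using all $D$ directions, and their exponent is then $\alpha/(2\alpha+D+1)$. The exponent in \eqref{eq:main} is always strictly larger for small $\varepsilon$. For $\alpha=2$, $d=1$ and $D=4$, it is $1/3$ in place of $2/9$. If several such terms together span $p=20$ directions, their exponent drops to $2/25$ and ours remains $1/3$.
\end{rmk}

Let $\mathcal P$ be the set of distributions satisfying Assumptions~\ref{a:design}--\ref{a:outcome}, and let $\mathcal P_d$ be the subset satisfying \eqref{eq:rule}. Define
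\[
\mathcal R_n=\inf_{\widetilde f}\sup_{P\in\mathcal P_d}E\{V(f_{\rm opt})-V(\widetilde f)\},\qquad
\mathcal R_n'=\inf_{\widetilde f}\sup_{P\in\mathcal P}E\Big\{\sup_{f\in\mathcal F_d}V_1(f)-V_1(\widetilde f)\Big\}_+ .
\]
The infima range over all, possibly randomized, estimators of a rule, which need not lie in $\mathcal F_d$.

\begin{thm}\label{t:threshold}
Let $1\le d\le D\le p$. There is $c>0$ such that, for all large $n$,
\[
\mathcal R_n\ge c\big\{r_n(d)+n^{-2\alpha/(2\alpha+D+d+2)}\big\}.
\]
Consequently:
\begin{enumerate}
\item[(i)] if $D<d+2\alpha$, then $\mathcal R_n\asymp r_n(d)$, and Algorithm~\ref{alg} attains this rate;
\item[(ii)] if $D=d+2\alpha$, then $\mathcal R_n=r_n(d)\,n^{o(1)}$;
\item[(iii)] if $D>d+2\alpha$, then $\mathcal R_n/r_n(d)$ grows at least as a positive power of $n$.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:working}
For all $\alpha>0$, $J\ge1$ and $1\le d\le D\le p$,
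\[
\lim_{n\to\infty}\frac{-\log\mathcal R_n'}{\log n}=\min\Big(\frac{\alpha}{2\alpha+d+1},\ \frac{\alpha}{D+1}\Big).
\]
\end{thm}

\begin{rmk}
All our lower bounds use one term, known directions and uniform covariates. So in Theorems~\ref{t:threshold}(i) and~\ref{t:working}, respectively, neither the rate nor the exponent is affected by having many terms with unknown directions. Taking $D=p$ in Theorem~\ref{t:threshold}(iii) shows that some additional structure is necessary: \eqref{eq:rule} and smoothness of $m$ do not yield the $d$-dimensional rate when $p>d+2\alpha$.
\end{rmk}

The last result shows that the second exponent in Theorem~\ref{t:threshold} cannot be improved in general.

\begin{thm}\label{t:matching}
If $\alpha\le1$ and $D=p>d+2\alpha$, then $\mathcal R_n\le C(n^{-2}\log n)^{\alpha/(2\alpha+p+d+2)}$.
\end{thm}

\section{Discussion}\label{sec:diss}

Under \eqref{eq:outcome}, the cost of confounding is governed by the dimension of a single term. It has no effect on the rate as long as that dimension exceeds the dimension of the rule by less than $2\alpha$. This conclusion concerns observational studies. When doses are randomized independently of the covariates, the reduced criterion is causal without any outcome model.

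Some questions remain open. Under \eqref{eq:rule} with $D>d+2\alpha$, we have placed the minimax exponent between $\alpha/(D+1)$ and $2\alpha/(2\alpha+D+d+2)$, but have determined it only in the setting of Theorem~\ref{t:matching}. We have not studied adaptation to $\alpha$ or inference on $B$. Finally, the constants depend on $p$ and $J$, and Algorithm~\ref{alg} searches over large nets. It shows what is statistically attainable, and a practical version would need a different search.

\section{Supplementary Material}\label{sec:supp}

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. The total variation norm of a signed measure is $\|\cdot\|$, and we identify an integrable function with the measure that has it as density.

\subsection{A smoother for two sets of directions}

Divide $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. Their $p$-fold products form a family of boxes that tile $\mathcal X$ up to a null set. Write a box as $W=x_W+\Lambda_W[0,1]^p$, where $\Lambda_W$ is diagonal with $\|\Lambda_W\|\le1$, and let $v_W$ be its volume. Then
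\begin{equation}\label{eq:boxes}
x_W+\Lambda_W[-1,2]^p\subset\mathcal X,\qquad \sum_W v_W^{\theta}<\infty\quad\text{for every }\theta>0 .
\end{equation}

Fix a box $W$, a dose interval $I=[a_0,a_0+h]\subset[0,1]$ and candidates $\Gamma,\Gamma'$, whose matrices we list as $\Gamma_1,\ldots,\Gamma_{2J}$. We use the coordinates $u=(y,t)$ given by $x=x_W+\Lambda_Wy$ and $a=a_0+ht$. Let $P_k$ be the orthogonal projection onto the $D$-dimensional column space of $\Lambda_W\Gamma_k$.

In these coordinates, any $\phi\in\mathcal M(\Gamma)\cup\mathcal M(\Gamma')$ is a sum $\sum_{k\le 2J}\phi_k$ of functions on $\mathbb R^p\times[0,1]$ with three properties. Each $\phi_k$ depends on $y$ only through $P_ky$. Its $\alpha$-H\"older norm in $y$ is at most $C$. For each $y$, the function $\phi_k(y,\cdot)$ is uniformly within $Ch^\alpha$ of a polynomial of degree at most $\underline\alpha$.

Let $K$ be a bounded function supported on $[-1,1]$ with $\int K=1$ and $\int z^lK(z)\,dz=0$ for $1\le l\le\underline\alpha$. Fix $0<s\le p^{-1/2}$; constants may depend on $s$. For each $k$, choose an orthonormal basis $o_1,\ldots,o_p$ whose first $D$ vectors span the range of $P_k$, and set
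\[
\kappa_k(y)=\prod_{l\le D}\frac1{sh}K\Big(\frac{o_l^\T y}{sh}\Big)\prod_{l>D}\frac1sK\Big(\frac{o_l^\T y}{s}\Big).
\]
Thus $\kappa_k$ is narrow only in the $D$ directions on which $\phi_k$ depends. We combine these kernels by a Boolean sum, as in blending approximation \citep{gordon}. With $\delta_0$ the unit mass at the origin and $\pi_k$ the convolution of the measures $\delta_0-\kappa_l$ over $l<k$, put
\begin{equation}\label{eq:boolean}
\kappa=\delta_0-(\delta_0-\kappa_1)*\cdots*(\delta_0-\kappa_{2J})=\sum_{k=1}^{2J}\pi_k*\kappa_k .
\end{equation}

Let $\Pi(t,t')$ be the bounded kernel of the orthogonal projection of $L_2[0,1]$ onto polynomials of degree at most $\underline\alpha$. For a finite signed measure $\mu$ on $\mathbb R^p\times[0,1]$, define
\[
G(u,u')=\kappa(y'-y)\Pi(t,t'),\qquad (\mathcal S\mu)(u')=\int G(u,u')\,\mu(du).
\]
Define $\mathcal S_0$ in the same way, with $\kappa$ replaced by $\kappa_0(y)=\prod_{l\le p}(sh)^{-1}K\{y_l/(sh)\}$. A \emph{tube} is a set $\{(y',t'):|P_k(y'-y)|\le h\}$ with $y\in\mathbb R^p$ and $1\le k\le2J$.

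\begin{lem}\label{l:smoother}
The following hold uniformly in $W,I,\Gamma$ and $\Gamma'$.
\begin{enumerate}
\item[(a)] The function $\kappa$ is supported in $\{|y|\le2Js\sqrt p\}$, with $\|\kappa\|_1\le C$ and $\|\kappa\|_2^2\le Ch^{-D}$.
\item[(b)] If a positive measure $\nu$ gives mass at most $C_1h^D$ to every tube, then for all $u$,
\[
\int\{|G(u,u')|+|G(u',u)|\}\,\nu(du')\le CC_1 .
\]
\item[(c)] For all $\phi\in\mathcal M(\Gamma)\cup\mathcal M(\Gamma')$, we have $|\int\phi\,\mathcal S\mu-\mu(\phi)|\le Ch^\alpha\|\mu\|$. The same holds for $\mathcal S_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Each $\kappa_k$ is supported in $\{|y|\le s\sqrt p\}$ and satisfies $\|\kappa_k\|_1\le C$ and $|\kappa_k(y)|\le Ch^{-D}1(|P_ky|\le h)$. Hence $\|\pi_k\|\le C$. Parts (a) and (b) follow from $|\kappa|\le\sum_k|\pi_k|*|\kappa_k|$ and $\|\kappa\|_2^2\le\|\kappa\|_1\|\kappa\|_\infty$.

For (c), note that $\phi_k(y+z,t)=\phi_k(y+P_kz,t)$. Taylor's theorem and the moment conditions on $K$ give
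\[
\sup_{y,t}\Big|\int\phi_k(y+z,t)\,(\delta_0-\kappa_k)(dz)\Big|\le Ch^\alpha .
\]
Convolutions commute, so when the product in \eqref{eq:boolean} acts on $\phi_k$ we may apply the factor $\delta_0-\kappa_k$ first. The other factors have bounded total variation. Summing over $k$ yields $|\int\kappa(z)\phi(y+z,t)\,dz-\phi(y,t)|\le Ch^\alpha$. Applying $\Pi$ in the dose changes $\phi$ by at most $Ch^\alpha$ uniformly. Since $\|\kappa\|_1\le C$, it follows that $|\int G(u,u')\phi(u')\,du'-\phi(u)|\le Ch^\alpha$, and we integrate against $\mu$. For $\mathcal S_0$, apply Taylor's theorem in all $p$ directions.
\end{proof}

\subsection{Existence of balancing weights}

Let $\mu^W_{B,Q,a}$ be $\mu_{B,Q,a}$ with the integral restricted to $W$. Put
\[
Y_Q=\{y\in[0,1]^p:B^\T(x_W+\Lambda_Wy)\in Q\}.
\]
Let $\ell_Q=\ell_{W,B,Q}$ be the $d$-dimensional volume of the projection of $Y_Q$ onto the column space of $\Lambda_WB$. These projections are disjoint for different $Q$ and lie in a ball of radius $\sqrt p$. Together with Fubini's theorem, this gives
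\begin{equation}\label{eq:slab}
\sum_{Q\in\mathcal Q_d}\ell_Q\le C,\qquad \mathrm{vol}\{y'\in Y_Q:|y'-y|\le r\}\le C\ell_Q\,r^{p-d}\quad(y\in\mathbb R^p,\ r>0).
\end{equation}

\begin{lem}\label{l:weights}
Fix $0<\eta<1$ and $\beta>0$. Let $W,I,\Gamma,\Gamma'$ be fixed, put $N=nv_W$, and suppose that $N\ge n^{1/2}$ and $Nh^{D+1}\ge N^\eta$. With probability at least $1-Cn^{-\beta}$,
\[
\rho(\mu^W_{B,Q,a};\Gamma,\Gamma')\le Cv_W\ell_Q\big\{h^\alpha+\lambda_n(Nh^{d+1})^{-1/2}\big\}
\]
for all $d\le p$, $B\in\mathcal B_d$, $Q\in\mathcal Q_d$ and $a\in I$.
\end{lem}

\begin{proof}
It suffices to exhibit one good weight vector, so the construction may use the true $q$. We repeatedly correct the remaining imbalance with a fresh part of the sample, in the manner of the golfing scheme of \citet{gross}.

Let $T=\lceil4(2p+\alpha+\beta)/\eta\rceil$, and choose $s$ so that $\{2J(T+1)+1\}s\sqrt p\le1$. Split the indices into $T$ groups $\mathcal I_j$ of sizes $n_j\ge n/(2T)$. Let $\widetilde U_i$ be $U_i$ in the new coordinates. By \eqref{eq:boxes}, its density $\widetilde q$ lies between $c_0v_Wh$ and $C_0v_Wh$ on $\Omega=[-1,2]^p\times[0,1]$. For a bounded Borel function $g$, define
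\[
\widehat P_jg=\frac1{n_j}\sum_{i\in\mathcal I_j:\ \widetilde U_i\in\Omega}\frac{g(\widetilde U_i)}{\widetilde q(\widetilde U_i)}\,\delta_{\widetilde U_i},\qquad
\mathcal T_jg=\mathcal S(g1_\Omega-\widehat P_jg).
\]
The random measure $\widehat P_jg$ has mean $g1_\Omega$.

\emph{Step 1: stability.} For each $k$, partition the range of $P_k$ into cubes of side $h$. At most $Ch^{-D}\le Cn$ of their preimages meet $\Omega$, and each tube is covered by a bounded number of preimages. The number of observations of a group lying in $\Omega$ and in a given preimage is binomial, with mean at most $CNh^{D+1}$. By Chernoff's inequality, all these counts are at most $CNh^{D+1}$, outside an event of probability at most $Cn\exp(-n^{\eta/2})$.

When this holds, each measure $\widehat P_j1$ gives mass at most $Ch^D$ to every tube. Lemma~\ref{l:smoother}(a) and (b) then give, for all $\mu$, $g$ and $j$,
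\begin{equation}\label{eq:stable}
\|\mathcal S\mu\|_1+\|\widehat P_j\mathcal S\mu\|\le C\|\mu\|,\qquad
\|\mathcal Sg\|_\infty+\|\mathcal T_jg\|_\infty\le C\|g\|_\infty .
\end{equation}

\emph{Step 2: contraction.} For fixed $g$, the value $\mathcal T_jg(u')$ is a centred average of independent variables. Integrating its variance over $u'$ gives
\[
E\|\mathcal T_jg\|_2^2\le\frac1{n_j}\int_\Omega\frac{g(u)^2}{\widetilde q(u)}\|G(u,\cdot)\|_2^2\,du\le\frac{C\|g\|_2^2}{Nh^{D+1}}\le Cn^{-\eta/2}\|g\|_2^2 .
\]
The groups are independent, so this bound can be iterated. It follows that
\[
Z=\int_\Omega\|\mathcal T_T\cdots\mathcal T_1G(u,\cdot)\|_2\,du
\]
satisfies $EZ\le Ch^{-D/2}n^{-\eta T/4}$. Since $h\ge1/n$, Markov's inequality and the choice of $T$ show that $Z\le h^{p+\alpha}$ outside an event of probability at most $Cn^{-\beta}$. From now on we assume this bound and \eqref{eq:stable}. Neither involves $d,B,Q$ or $a$.

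\emph{Step 3: the weights.} Put $\vartheta=v_W\ell_Q$. In the new coordinates, $\mu=\mu^W_{B,Q,a}$ is the product of a point mass in $t$ and a measure on $Y_Q$ with density at most $Cv_W$. Let $g_0=\mathcal S_0\mu$. Since $|\kappa_0(y)|\le Ch^{-p}1(|y|\le h)$, \eqref{eq:slab} gives
\[
\|\mu\|+\|g_0\|_1\le C\vartheta,\qquad\|g_0\|_\infty\le C\vartheta h^{-d}.
\]

Set $g_1=\mathcal Sg_0$ and $g_{j+1}=\mathcal T_jg_j$ for $1\le j\le T$. By the choice of $s$, all of $g_0,\ldots,g_{T+1}$ are supported in $\Omega$. Thus $g_j=\mathcal S\mu_j$, where $\mu_1=g_0$ and $\mu_{j+1}=g_j-\widehat P_jg_j$. As $T$ is fixed, induction using \eqref{eq:stable} bounds each $\|\mu_j\|$ and $\|\widehat P_jg_j\|$ by $C\vartheta$, and each $\|g_j\|_\infty$ by $C\vartheta h^{-d}$.

For $i\in\mathcal I_j$, let $w_i$ be the coefficient of $\delta_{\widetilde U_i}$ in $\widehat P_jg_j$, taken as zero if $\widetilde U_i\notin\Omega$. Then $\|w\|_1\le C\vartheta$ and $\|w\|_\infty\le C\vartheta/(Nh^{d+1})$, so that
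\[
\|w\|_2\le C\vartheta(Nh^{d+1})^{-1/2}.
\]

\emph{Step 4: the bias.} By Lemma~\ref{l:smoother}(c), uniformly over $\phi\in\mathcal M(\Gamma)\cup\mathcal M(\Gamma')$,
\[
\mu(\phi)=\int g_1\phi+O(\vartheta h^\alpha),\qquad
\int g_j\phi=(\widehat P_jg_j)(\phi)+\int g_{j+1}\phi+O(\vartheta h^\alpha).
\]
Summing over $j$ gives $|\mu(\phi)-\sum_iw_i\phi(U_i)|\le C\vartheta h^\alpha+C\|g_{T+1}\|_1$. By linearity,
\[
g_{T+1}=\int_\Omega g_0(u)\,\mathcal T_T\cdots\mathcal T_1G(u,\cdot)\,du .
\]
Hence $\|g_{T+1}\|_1\le C\|g_{T+1}\|_2\le C\|g_0\|_\infty Z\le C\vartheta h^\alpha$. Substituting $w$ into \eqref{eq:weights} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Write $\Delta_n(d)=r_n(d)+n^{-\alpha/(D+1)+\varepsilon}$. Replacing the true directions by their neighbours in the net gives $\Gamma^\circ\in\mathcal G$ and $m^\circ\in\mathcal M(\Gamma^\circ)$ with $|m-m^\circ|\le C\delta_n^{\alpha_1}\le1/n$ on $[0,1]^{p+1}$. Define
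\[
\bar\rho_{B,Q}=\max_{a\in\mathcal A_n}\max_{\Gamma'\in\mathcal G}\rho(\mu_{B,Q,a};\Gamma^\circ,\Gamma').
\]

\emph{Step 1: the total radius.} We show that, with probability at least $1-C/n$,
\begin{equation}\label{eq:radius}
\sum_{Q\in\mathcal Q_d}\bar\rho_{B,Q}\le C\Delta_n(d)\qquad\text{for all }d\le p\text{ and }B\in\mathcal B_d .
\end{equation}
Choose $\eta\in(0,1)$ with $\eta\alpha/(D+1)\le\varepsilon$. For each $d$ and each box with $v_W\ge n^{-1/2}$, put
\[
N=nv_W,\qquad\bar h=\max\Big\{\Big(\frac{\log n}N\Big)^{1/(2\alpha+d+1)},\ N^{-(1-\eta)/(D+1)}\Big\},\qquad h=\frac1{\lfloor1/\bar h\rfloor}.
\]
Then $\bar h\le h\le2\bar h$. Cover $[0,1]$ by $1/h$ intervals of length $h$. The number of choices of $d$, box, interval and $\Gamma'$ is polynomial in $n$. If $\beta$ is large enough, Lemma~\ref{l:weights} therefore holds for all of them with probability at least $1-C/n$.

Let $\gamma_d=\alpha/(2\alpha+d+1)<1/2$ and $\gamma'=\min\{1/2,(1-\eta)\alpha/(D+1)\}$. Since $\lambda_n(Nh^{d+1})^{-1/2}\le Ch^\alpha$, the lemma gives, for all $a$ and $\Gamma'$,
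\[
\rho(\mu^W_{B,Q,a};\Gamma^\circ,\Gamma')\le Cv_W\ell_Q\{(\log n/N)^{\gamma_d}+N^{-\gamma'}\}\le Cv_W^{1/2}\ell_Q\,\Delta_n(d).
\]
The radius $\rho$ is subadditive in $\mu$, because weight vectors can be added. By \eqref{eq:boxes} and \eqref{eq:slab}, these boxes contribute at most $C\Delta_n(d)$ to \eqref{eq:radius}. On the remaining boxes we use zero weights. Their total contribution is at most
\[
C\sum_{v_W<n^{-1/2}}v_W\le Cn^{-\gamma_d}\sum_Wv_W^{1-2\gamma_d}\le Cr_n(d).
\]
This proves \eqref{eq:radius}.

\emph{Step 2: the confidence bounds.} The weights depend only on $U_1,\ldots,U_n$. By Assumption~\ref{a:noise} and a union bound, with probability at least $1-1/n$, every weight vector in the algorithm satisfies $|\sum_iw_ie_i|\le(\lambda_n-1)\|w\|_2$. Also, $|\sum_iw_i(m-m^\circ)(U_i)|\le\|w\|_2$. Hence
\[
\Big|\sum_iw_i(\mu;\Gamma,\Gamma')R_i-\mu(m^\circ)\Big|\le\rho(\mu;\Gamma,\Gamma')\qquad\text{whenever }\Gamma^\circ\in\{\Gamma,\Gamma'\}.
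\]
In \eqref{eq:lcb}, take $\Gamma=\Gamma^\circ$ for a lower bound and $\Gamma'=\Gamma^\circ$ for an upper bound. This gives
\[
\mu_{B,Q,a}(m^\circ)-2\bar\rho_{B,Q}\le\widehat\mu_{B,Q,a}\le\mu_{B,Q,a}(m^\circ).
\]
Therefore, for every $d\in\mathcal D$ and $B\in\mathcal B_d$,
\begin{equation}\label{eq:oracle}
V_\omega(\widehat f)\ge\widehat V(\widehat d,\widehat B)-\frac1n\ge\widehat V(d,B)-\frac1n\ge\sum_Q\max_{a\in\mathcal A_n}\mu_{B,Q,a}(m)-C\Delta_n(d).
\end{equation}

\emph{Step 3: discretization.} Let $F(x,a)=m(x,a)\omega(x)$ on $\mathcal X$, extended by zero. It is bounded and $\alpha_1$-H\"older on the cube, and a strip of width $C\delta_n$ around the boundary has volume $O(\delta_n)$. Thus, for orthogonal $O$ with $\|O-I_p\|\le\delta_n$ and for $|b|\le\sqrt p\,\delta_n$,
\begin{equation}\label{eq:modulus}
\int\sup_a|F(Ox+b,a)-F(x,a)|\,dx\le C\delta_n^{\alpha_1}\le Cn^{-2}.
\end{equation}

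Let $f(x)=g(B_0^\T x)\in\mathcal F_d$. By the construction of the net, there is such an $O$ with $B=O^\T B_0\in\mathcal B_d$. Let $\bar F(z,a)$ be the integral of $F(\cdot,a)$ over the affine space $\{x:B^\T x=z\}$. Changing variables and using \eqref{eq:modulus},
\[
V_\omega(f)=\int F\{Ox,g(B^\T x)\}\,dx\le\int\sup_a\bar F(z,a)\,dz+Cn^{-2}.
\]
Since $\mu_{B,Q,a}(m)=\int_Q\bar F(z',a)\,dz'$, every $z\in Q$ satisfies
\[
\sup_a\bar F(z,a)\le\delta_n^{-d}\sup_a\mu_{B,Q,a}(m)+\delta_n^{-d}\int_{[-\delta_n,\delta_n]^d}\sup_a|\bar F(z+z',a)-\bar F(z,a)|\,dz' .
\]
By \eqref{eq:modulus}, the last term integrates over $z$ to at most $Cn^{-2}$. Rounding the doses to $\mathcal A_n$ costs at most another $Cn^{-2}$. Hence
\[
V_\omega(f)\le\sum_Q\max_{a\in\mathcal A_n}\mu_{B,Q,a}(m)+Cn^{-2},
\]
which together with \eqref{eq:oracle} proves \eqref{eq:main}.

Under \eqref{eq:rule}, the difference $m\{x,f_{\rm opt}(x)\}-m\{x,\widehat f(x)\}$ is nonnegative, and the density of $X$ is at most $C_0$. So $V(f_{\rm opt})-V(\widehat f)\le C_0\{V_1(f_{\rm opt})-V_1(\widehat f)\}$. The bounds in expectation follow because every regret is at most $2JL$. \qed

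\subsection{Proof of Theorem~\ref{t:threshold}}

The following conventions apply here and in the next subsection. Fix a smooth function $\psi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$, with $\psi(1/2)=1$. For a cube $S$ of side $h$, let $\psi_S$ be the product of copies of $\psi$ rescaled to its sides. We always take $1/h$ to be an integer, and put $b=\gamma h^\alpha$ for a small constant $\gamma>0$. A sum of such bumps on disjoint cubes, with coefficients bounded by $3b$, lies in $\mathcal H_L^\alpha$ and is bounded by $\sigma/2$.

We use one term in \eqref{eq:outcome}, depending on $(x_1,\ldots,x_D,a)$. The outcome equals $\pm\sigma$ with probabilities $\{1\pm m(U)/\sigma\}/2$, so Assumption~\ref{a:noise} holds by Hoeffding's lemma. Between two such outcome laws with means $m$ and $m'$, the Kullback--Leibler divergence and the squared Hellinger distance are at most $C(m-m')^2$. In each construction $X$ is uniform, so $V=V_1$. Let the cubes $Z_j$ of side $h$ partition $[0,1]^d$, and write $z=(x_1,\ldots,x_d)$.

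\emph{The first term.} This is a standard application of Fano's inequality \citep{tsybakov}. Let $q\equiv1$ and $h\asymp(\log n/n)^{1/(2\alpha+d+1)}$. Partition $[0,1]$ into intervals $I_1,\ldots,I_{1/h}$ of length $h$. Draw independent labels $s_j$ uniformly from $\{1,\ldots,1/h\}$, and set
\[
m(x,a)=b\sum_j\psi_{Z_j}(z)\psi_{I_{s_j}}(a).
\]
The midpoint of $I_{s_j}$ is optimal for $z\in Z_j$, so \eqref{eq:rule} holds. The regret of $\widetilde f$ is at least
\begin{equation}\label{eq:loss}
b\sum_j\int_{\mathcal X}\psi_{Z_j}(z)\,1\{\widetilde f(x)\notin I_{s_j}\}\,dx .
\end{equation}
With the other labels fixed, the divergence between the sample laws for two values of $s_j$ is at most $Cnb^2h^{d+1}$. This is at most $\frac14\log(1/h)$ for small $\gamma$. By Fano's inequality, any guess of $s_j$ is wrong with probability at least $1/2$. Applying this to the interval containing $\widetilde f(x)$, for each $x$, shows that \eqref{eq:loss} has mean at least $cb\asymp r_n(d)$.

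\emph{The second term.} We perturb the design and the outcome with common signs, following the idea of \citet{robins}. The perturbations must be arranged so that \eqref{eq:rule} remains true. Let
\[
h\asymp n^{-2/(2\alpha+D+d+2)},\qquad\tau=\min(1-c_0,C_0-1),\qquad I_{+1}=[0,h),\qquad I_{-1}=[h,2h).
\]
Partition $[0,1]^D$ into cubes $S$ of side $h$, and let $Z_{j(S)}$ be the projection of $S$ on the first $d$ coordinates. The \emph{block} of $S$ is the set of $(x,a)$ with $(x_1,\ldots,x_D)\in S$ and $a<2h$.

Draw independent uniform signs $s_j$ and $\zeta_S$. On the block of $S$, for $a\in I_t$ with $t=\pm1$, put
\[
q(x,a)=1-\tau\zeta_St,\qquad m(x,a)=b\,\psi_S(x)\psi_{I_t}(a)\{1+s_{j(S)}(\zeta_S+\tau t)\}.
\]
Outside the blocks, put $q=1$ and $m=0$. Write $s=s_{j(S)}$. The factor in braces is $1+s\zeta_S+\tau\ge\tau$ when $t=s$, and is smaller by $2\tau$ when $t=-s$. So the midpoint of $I_s$ is optimal and \eqref{eq:rule} holds. Any dose outside $I_s$ loses at least $\tau b\psi_S(x)$.

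Fix $j$ and the labels other than $s_j$. We compare the sample laws for $s_j=\pm1$ after averaging over the $\zeta_S$. Each block has probability $2h^{D+1}$, whatever the signs. Conditionally on which observations fall in which block, the data in different blocks are independent. Let $k_S$ be the number of observations in the block of $S$.

Given $\zeta_S$, the design does not depend on $s_j$. By subadditivity and convexity, the squared Hellinger distance between the two laws for this block is thus at most $Ck_Sb^2$. If $k_S=1$, the distance is zero. Indeed, the density of one observation is proportional to $q+qmR/\sigma^2$, and averaging over $\zeta_S$ gives
\[
E_\zeta\,q=1,\qquad E_\zeta\,(qm)=b\,\psi_S\psi_{I_t}(1+s\tau t-s\tau t)=b\,\psi_S\psi_{I_t}.
\]
There are $h^{d-D}$ cubes with $j(S)=j$, and $k_S1(k_S\ge2)\le k_S(k_S-1)$. The squared Hellinger distance between the two sample laws is therefore at most
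\[
Cb^2h^{d-D}(2nh^{D+1})^2\le C\gamma^2n^2h^{2\alpha+D+d+2}\le C\gamma^2 .
\]
For small $\gamma$, any guess of $s_j$ is wrong with probability at least $1/4$. Integrating the loss $\tau b\psi_S(x)$ over $x$ gives a Bayes regret of at least $cb\asymp n^{-2\alpha/(2\alpha+D+d+2)}$.

\emph{The consequences.} We have $\alpha/(D+1)>\gamma_d$ exactly when $D<d+2\alpha$, with equality of the exponents at $D=d+2\alpha$. With Theorem~\ref{t:upper}, this gives (i) and (ii). Part (iii) follows because $2\alpha/(2\alpha+D+d+2)<\gamma_d$ exactly when $D>d+2\alpha$. \qed

\subsection{Proof of Theorem~\ref{t:working}}

Theorem~\ref{t:upper} gives the upper bound on $\mathcal R_n'$, and the first construction above gives $\mathcal R'_n\ge cr_n(d)$. It remains to show, for each $\eta>0$, that $\mathcal R_n'\ge cn^{-(1+\eta)\alpha/(D+1)}$. We use moment matching \citep{lepski}, a method that \citet{aronow} apply to rough designs in variance estimation.

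Let $h\asymp n^{-(1+\eta)/(D+1)}$ and use the blocks defined above. Fix an integer $k\ge2/\eta$. Then
\begin{equation}\label{eq:sparse}
P(k_S\ge1)\le Cn^{-\eta},\qquad P\Big(\max_Sk_S>k\Big)\le h^{-D}(2nh^{D+1})^{k+1}\le Cn^{1-k\eta}\to0 .
\end{equation}

Choose distinct points $\xi_0,\ldots,\xi_k\in[-\tau,\tau]$. By Lagrange interpolation, there are numbers $\beta_l$ with $\sum_l\beta_lF(\xi_l)=F(-1)$ for every polynomial $F$ of degree at most $k$. Let $\theta=1/\sum_l|\beta_l|$. For $s=\pm1$, let $\Pi_s$ be the distribution of $(\xi,\nu)$ that gives mass $\theta(|\beta_l|+s\nu\beta_l)/2$ to $(\xi_l,\nu)$, for $\nu=\pm1$. The marginal law of $\xi$ does not depend on $s$, and for every such polynomial,
\begin{equation}\label{eq:moments}
E_s\{\nu F(\xi)\}=s\theta F(-1).
\end{equation}

Draw a uniform sign $s$, and then draw $(\xi_S,\nu_S)$ independently from $\Pi_s$. On the block of $S$, put
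\[
q(x,a)=1+t\xi_S\quad(a\in I_t),\qquad m(x,a)=b\,\nu_S\psi_S(x)\psi_{I_{+1}}(a).
\]
Elsewhere put $q=1$ and $m=0$. The block probabilities are again free of the parameters, and we condition on the block memberships.

Since $\nu_S^2=1$, the likelihood of at most $k$ observations in a block has the form $F_0(\xi_S)+\nu_SF_1(\xi_S)$, with polynomials of degree at most $k$. If no dose lies in $I_{+1}$, then $F_1=0$. Otherwise the likelihood has the factor $1+\xi_S$. In both cases $F_1(-1)=0$. By \eqref{eq:moments}, the data are conditionally independent of $s$ whenever $\max_Sk_S\le k$. If in addition $k_S=0$, then
\[
E(\nu_S\mid\text{data})=\theta E(s\mid\text{data})=0.
\]

Let $\bar\psi=(\int\psi)^D$. Any estimated rule has value $b\bar\psi h^D\sum_S\nu_ST_S$, for statistics $T_S\in[0,1]$. By the last display and \eqref{eq:sparse}, its expected value is $o(b)$, uniformly over estimators.

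The constant doses $h/2$ and $3h/2$ belong to $\mathcal F_d$, and have values $b\bar\psi h^D\sum_S\nu_S$ and $0$. Using the first when $s=1$ and the second when $s=-1$ shows that $E\sup_{f\in\mathcal F_d}V_1(f)\ge b\bar\psi\theta/2$. The Bayes regret is therefore at least $cb\asymp n^{-(1+\eta)\alpha/(D+1)}$. \qed

\subsection{Proof of Theorem~\ref{t:matching}}

We use only closely matched pairs, as \citet{gaohan} do for treatment effects. The matches occur with unknown, unequal probabilities. This is harmless because $f_{\rm opt}$ is optimal at every $x$.

Let $h\asymp(n^{-2}\log n)^{1/(2\alpha+p+d+2)}$, with $1/h$ an integer. Then $\varrho=nh^{p+1}\to0$, because $p>d+2\alpha$. Partition $\mathcal X$ into cubes $S$ of side $h$ with centres $x_S$, and partition the doses into intervals of length $h$. Let $\mathcal F$ be the class of rules that assign to each $S$ the midpoint of a dose interval, depending only on the cell of the grid $h\mathbb Z^d$ that contains $B^\T x_S$. Here $B$ ranges over an $h$-net of the $p\times d$ matrices with orthonormal columns. Then $\log|\mathcal F|\le H=Ch^{-d}\log n$.

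The function $\Delta(x,a)=\max_{a'}m(x,a')-m(x,a)$ is nonnegative and $\alpha$-H\"older. Put $\mathcal L(f)=h^p\sum_S\Delta\{x_S,f(x_S)\}$. The regret of any $f\in\mathcal F$ is at most $C\{\mathcal L(f)+h^\alpha\}$.

Write $f_{\rm opt}(x)=g(B_0^\T x)$ and take $B$ in the net within $h$ of $B_0$. Let $f^\circ\in\mathcal F$ assign the midpoint nearest to $g(z)$ on the grid cell with centre $z$. If $B^\T x_S$ lies in that cell, then $x'=x_S+B_0(z-B_0^\T x_S)$ is within $Ch$ of $x_S$ and satisfies $B_0^\T x'=z$. So $\Delta\{x_S,f^\circ(x_S)\}\le Ch^\alpha$ unless $x'\notin\mathcal X$, which happens for a fraction $O(h)$ of the cubes. As $\alpha\le1$, we get $\mathcal L(f^\circ)\le Ch^\alpha$.

Draw a Poisson number with mean $n/2$ and use that many observations. The event that it exceeds $n$ has exponentially small probability, and we return an arbitrary rule there. We may thus analyze a Poisson sample, for which disjoint cells are independent.

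For $f,f'\in\mathcal F$, call $S$ \emph{matched} if the two rules differ on $S$ and, among the observations with $X_i\in S$, both of their dose intervals are occupied. For each matched cube, subtract the first outcome in the interval of $f'$ from the first outcome in the interval of $f$. Let $T(f,f')=-T(f',f)$ be the sum of these differences.

A cube on which the rules differ is matched with probability between $c\varrho^2$ and $C\varrho^2$. Given a match, the difference has bounded sub-Gaussian norm and mean
\[
\Delta\{x_S,f'(x_S)\}-\Delta\{x_S,f(x_S)\}+O(h^\alpha).
\]
Let $N=h^{-p}\varrho^2$, so that $H/N\asymp h^{2\alpha}$. Since $\Delta\ge0$,
\[
ET(f^\circ,f)\ge N\{c\mathcal L(f)-C\mathcal L(f^\circ)-Ch^\alpha\}.
\]
By Bernstein's inequality and a union bound, with probability at least $1-1/n$, every $T(f^\circ,f)$ is within $C\{(NH)^{1/2}+H\}\le CNh^\alpha$ of its mean. On this event,
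\[
T(f^\circ,f)\ge N\{c\mathcal L(f)-Ch^\alpha\}\qquad\text{for all }f\in\mathcal F,
\]
and hence $\max_fT(f,f^\circ)\le CNh^\alpha$. Let $\widetilde f$ minimize $\max_fT(f,\widetilde f)$ over $\mathcal F$. Then $T(f^\circ,\widetilde f)\le CNh^\alpha$, so $\mathcal L(\widetilde f)\le Ch^\alpha$. Regret is bounded on the exceptional events, and the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem[Ai et al.(2024)]{ai} Ai, C., Fang, Y. and Xie, H. (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.

\bibitem[Armstrong and Koles\'ar(2021)]{armstrong} Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

\bibitem[Aronow and Lopatto(2026)]{aronow} Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

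\bibitem[Cai and Low(2004)]{cailow} Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.

\bibitem[Chen et al.(2016)]{chen} Chen, G., Zeng, D. and Kosorok, M. R. (2016). Personalized dose finding using outcome weighted learning. \emph{J. Amer. Statist. Assoc.} 111, 1509--1521.

\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

\bibitem[Friedman and Stuetzle(1981)]{friedman} Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. \emph{J. Amer. Statist. Assoc.} 76, 817--823.

\bibitem[Gao and Han(2020)]{gaohan} Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[Gordon(1971)]{gordon} Gordon, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM J. Numer. Anal.} 8, 158--177.

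\bibitem[Gross(2011)]{gross} Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 1548--1566.

\bibitem[Hou and Li(2026)]{houli} Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

\bibitem[Juditsky and Nemirovski(2018)]{jn} Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.

\bibitem[Kallus(2018)]{kallus} Kallus, N. (2018). Balanced policy evaluation and learning. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Kallus and Zhou(2018)]{kalluszhou} Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. arXiv:1802.06037.

\bibitem[Kennedy et al.(2024)]{kennedy} Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 793--816.

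\bibitem[Kim(2026)]{kim} Kim, S.-J. (2026). Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958.

\bibitem[Kim and Wang(2026)]{kimwang} Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

\bibitem[Lepski et al.(1999)]{lepski} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Park et al.(2020)]{park} Park, H., Petkova, E., Tarpey, T. and Ogden, R. T. (2020). A single-index model with a surface-link for optimizing individualized dose rules. arXiv:2006.00267.

\bibitem[Qian and Murphy(2011)]{qian} Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{Ann. Statist.} 39, 1180--1210.

\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

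\bibitem[Son et al.(2026)]{son} Son, S., Lila, E. and Chan, K. C. G. (2026). Dimension-reduced outcome-weighted learning for estimating individualized treatment regimes in observational studies. arXiv:2601.06782.

\bibitem[Swaminathan and Joachims(2015)]{swaminathan} Swaminathan, A. and Joachims, T. (2015). Batch learning from logged bandit feedback through counterfactual risk minimization. \emph{J. Mach. Learn. Res.} 16, 1731--1755.

\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zhao et al.(2012)]{zhao} Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{J. Amer. Statist. Assoc.} 107, 1106--1118.

\bibitem[Zhou et al.(2021)]{zzz} Zhou, W., Zhu, R. and Zeng, D. (2021). A parsimonious personalized dose-finding model via dimension reduction. \emph{Biometrika} 108, 643--659. Theorem numbers refer to arXiv:1802.06156.

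\end{thebibliography}

\end{document}
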